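# THE CONJUGATE GRADIENT METHOD WITH RANDOM GRADIENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long-run convergence factor of the unrestarted conjugate gradient method is determined when every gradient contains a random error. The objective is a strongly convex quadratic, the line search and the conjugation are exact, the error variance is proportional to the optimality gap, and the dimension tends to infinity. The errors are spread over many directions and reach both ends of the spectrum. For every such spectral distribution and every positive error level, the iteration approaches a heavy ball method whose parameters solve two scalar conditions. The limiting factor always exceeds $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is the condition number, even if there are only two distinct eigenvalues. There is also an explicit critical error level. If the mean curvature along the errors is at least $\kappa^{-1/3}$ times the largest eigenvalue, then at fixed multiples of this level the number of iterations per digit has order $\kappa^{1/2}$ below it, $\kappa^{2/3}$ at it, and $\kappa$ above it. The proof rests on an entropy that never decreases along the limiting iteration.

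**Key words.** conjugate gradients, loss of orthogonality, inexact gradients, flexible conjugate gradients, heavy ball method, entropy

**AMS subject classifications.** 65F10, 65K05, 90C06, 90C15

## 1. Introduction.

We analyze the conjugate gradient method with inexact gradients for the problem

$$\min\{f(x):x\in\mathbb R^n\},\qquad f(x)=\tfrac12(x-x^*)^{\mathsf T}A(x-x^*),\tag{1.1}$$

where $A$ is symmetric with eigenvalues in $[\mu,L]$, $0<\mu<L$, and $\kappa=L/\mu$. Hager and Zhang [7] report a quadratic in 8 variables on which a nonlinear conjugate gradient code needs more than 26,000 iterations. They attribute the delay to errors that destroy the orthogonality of the gradients, and they design a limited memory method to repair it. Their example raises a basic question. If new errors enter at every iteration and only local orthogonality is enforced, how fast does the method converge?

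To see what can happen, let half of the eigenvalues of $A$ be $1$ and the other half $\kappa$. With exact gradients, two iterations solve (1.1). Now add to each gradient an isotropic Gaussian vector of root mean square length $\eta\sqrt{2f(x_k)}$. Table 1.1, which follows from Theorems 6.2 and 7.1, gives the long-run cost in large dimension. However small $\eta$ is, the advantage of having two eigenvalues is eventually lost. Beyond $\eta=\sqrt2$, the square root in the classical bound is lost too.

TABLE 1.1. *Order of the number of iterations per digit as $\kappa\to\infty$ with $\eta$ fixed.*

| $0<\eta<\sqrt2$ | $\eta=\sqrt2$ | $\eta>\sqrt2$ |
|:---:|:---:|:---:|
| $\kappa^{1/2}$ | $\kappa^{2/3}$ | $\kappa$ |

We compute the exact convergence factor for general spectra and all error levels. The assumptions, stated in section 2, are that the line search and the conjugation are exact, and that the errors have variance proportional to $f(x_k)$, are spread over many directions, and reach both ends of the spectrum. We let $k\to\infty$ first and then $n\to\infty$, so the result describes runs much longer than the dimension. It is a result about random errors, and it is not a rounding error analysis of the example in [7].

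Crowder and Wolfe [2] and Powell [15] showed that a wrong initial direction can replace finite termination by linear convergence. Greenbaum [5] compared finite precision computations with exact computations on a matrix whose eigenvalues fill small intervals; the limits of the resulting bounds are studied in [12]. The iteration considered here is the memory gradient method of Miele and Cantrell [11] with a perturbed gradient. It is also the inexact, or flexible, conjugate gradient method with one stored direction [4, 13]. Adversarial choices of the preconditioner [8] or of a nonquadratic objective [3, 9] can remove the acceleration of such methods. These results give upper bounds or worst cases, and they do not identify the rate under random errors.

For momentum methods with *fixed* parameters, high-dimensional stochastic dynamics were obtained by Lee, Cheng, Paquette, and Paquette [10]. Wu, Ren, Liao, and Grosse [17] derived the one-step optimal parameters for a quadratic with noise of fixed variance. They noted the connection with conjugate gradients and observed that the greedy choice can be slow. Without errors, optimal polynomial methods tend to Polyak's heavy ball method [14] when the spectral density is positive on an interval [16]. In our setting, the coefficients depend nonlinearly on the iterates, and the errors force them to converge even when the spectrum has gaps.

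The idea of following a gradient method through a monotone functional of its spectral measure is due to Akaike [1], who treated steepest descent. Our functional is built from the Wronskian of the three-term recurrence, whose conservation in the absence of errors is classical. The new ingredient is an exact inequality for its mean logarithm in the presence of errors of any size.

Section 2 states the algorithm and the assumptions. Section 3 derives the iteration that results as $n\to\infty$, and section 4 studies its equilibrium equation. The entropy is introduced in section 5. Section 6 contains the convergence theorems, and section 7 locates the critical error level.

**Notation.** We translate the variables so that $x^*=0$, and we put $g_k=Ax_k$ and $e_k=2f(x_k)$. The Euclidean norm is $\|\cdot\|$, and dist denotes Euclidean distance. For vectors, $\langle p,q\rangle=p^{\mathsf T}Aq$ and $|p|=\langle p,p\rangle^{1/2}$. Thus $e_k=|x_k|^2$, and $A$ is self-adjoint for $\langle\cdot,\cdot\rangle$. The upper density of a set $B$ of indices is $\limsup_{k\to\infty}k^{-1}\#\{j\in B:j<k\}$. All integrals are over $[\mu,L]$.

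## 2. The iteration and the errors.

The computed gradient at $x_k$ is

$$z_k=g_k+\sqrt{e_k}\,\xi_k,$$

where $\xi_k$ is random. Starting from $x_0\ne0$ and $d_0=-z_0$, the method is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k=-\frac{g_k^{\mathsf T}d_k}{d_k^{\mathsf T}Ad_k},\tag{2.1}$$

$$d_{k+1}=-z_{k+1}+\beta_kd_k,\qquad \beta_k=\frac{z_{k+1}^{\mathsf T}Ad_k}{d_k^{\mathsf T}Ad_k}.\tag{2.2}$$

Hence $x_{k+1}$ minimizes $f$ over $x_k+\operatorname{span}\{z_k,d_{k-1}\}$. When the errors vanish, this is the classical conjugate gradient method.

We consider a sequence of problems indexed by $n$. Let $\mathbb E_k$ be the expectation conditional on $\xi_0,\dots,\xi_{k-1}$. Below, $o(1)$ denotes a deterministic quantity, independent of $k$ and $x_0$, that tends to zero as $n\to\infty$. The vector $p$ and the set $W$ may depend on the earlier errors.

**(A1)** The eigenvalues of $A$ lie in an interval $[\mu,L]$ independent of $n$.

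**(A2)** $\mathbb E_k(p^{\mathsf T}\xi_k)^2\le o(1)$, uniformly over $\|p\|\le1$.

**(A3)** There are $\varepsilon>0$ and a probability measure $\pi$ on $[\mu,L]$, whose support contains $\mu$ and $L$, such that for each integer $j\ge0$,
$$\mathbb E_k\Big|\langle A^j\xi_k,\xi_k\rangle-\varepsilon\int\lambda^j\,d\pi\Big|\le o(1).$$

**(A4)** $\mathbb E_k[\operatorname{dist}(\xi_k,W)^{-1}]$ is bounded, uniformly in $k$, $x_0$, large $n$, and affine sets $W$ of dimension at most 2.

We call $\varepsilon$ the *error level*. The measure $\pi$ describes how the energy of the errors is distributed over the spectrum. By (A3) and polynomial approximation of $1/\lambda$, we have $\|\xi_k\|^2\to\varepsilon/\bar\lambda$ in probability, where

$$\bar\lambda=\Big(\int\lambda^{-1}d\pi\Big)^{-1}.$$

So $\bar\lambda$ is the mean curvature of $f$ along the errors. Condition (A4) only serves to exclude rare steps that land almost exactly on the solution.

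*Example.* Suppose that (A1) holds and that the eigenvalue distribution of $A$ tends to a measure $\nu$ whose support contains $\mu$ and $L$. Let the $\xi_k$ be independent $N(0,\eta^2I/n)$ vectors. Then (A2) and (A3) hold with

$$\bar\lambda=\int\lambda\,d\nu,\qquad \varepsilon=\eta^2\bar\lambda,\qquad d\pi=\lambda\,d\nu/\bar\lambda.\tag{2.3}$$

Condition (A4) holds because $\operatorname{dist}(\xi_k,W)^2$ stochastically dominates $(\eta^2/n)\chi^2_{n-2}$. These errors arise when $f$ is a zero-residual least squares objective and the gradient is formed from the exact residual and a Jacobian whose entries carry fresh independent $N(0,\eta^2/n)$ perturbations.

## 3. The iteration in large dimension.

For vectors $p$ and $q$, let $[p,q]$ be the spectral measure defined by $\int\phi\,d[p,q]=\langle\phi(A)p,q\rangle$. It is symmetric and bilinear, and $[\phi(A)p,q]=\phi\,[p,q]$. For $k\ge1$, the exact line search implies that

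$$u_k=x_k/|x_k|\qquad\text{and}\qquad v_k=d_{k-1}/|d_{k-1}|$$

are orthonormal. We describe iteration $k$ by the matrix of measures

$$C_k=\begin{pmatrix}[u_k,u_k]&[u_k,v_k]\\ [u_k,v_k]&[v_k,v_k]\end{pmatrix}.$$

Let $\mathcal C$ be the set of all positive semidefinite $2\times2$ matrix measures on $[\mu,L]$ with total mass $I$. We call its elements *states*. The set $\mathcal C$ is compact in the weak topology, which is given by the metric

$$\mathsf d(C,C')=\sum_{j\ge0}(2L)^{-j}\Big\|\int\lambda^j\,d(C-C')\Big\|.$$

Every state $C$ is generated by an orthonormal pair $u,v$ in a real Hilbert space with a self-adjoint operator $A$; take multiplication by $\lambda$ on $L^2(C)$. By forming the direct sum with $L^2(\pi)$, we adjoin a vector $\xi$ with

$$[\xi,u]=[\xi,v]=0,\qquad[\xi,\xi]=\varepsilon\pi.\tag{3.1}$$

Define

$$h=\langle Au,u\rangle,\qquad V=|(A-h)u|^2,\qquad c=\langle Au,v\rangle,\qquad w=(A-h)u-cv+\xi,$$

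$$Q=|w|^2=V-c^2+\varepsilon,\qquad D=Q+h^2,\qquad a=\varepsilon/Q.$$

The vector $w$ is orthogonal to $u$ and $v$. Since $c^2\le V$ and $h^2+V\le L^2$, we have

$$\mu\le h\le L,\qquad\varepsilon\le Q<D\le L^2+\varepsilon.\tag{3.2}$$

Apply one step of (2.1)–(2.2) with iterate $u$, previous direction $v$, and computed gradient $Au+\xi$. The new direction is $-(hu+w)$, the stepsize is $h/D$, and the new iterate is $(Qu-hw)/D$, whose squared norm is $Q/D$. The new orthonormal pair is therefore

$$u^+=\frac{Qu-hw}{\sqrt{QD}},\qquad v^+=-\frac{hu+w}{\sqrt D}.\tag{3.3}$$

Let $TC$ be its state. A superscript $+$ will mark quantities evaluated at $TC$. The entries of $TC$ are combinations of $\pi$ and the entries of $C$, with polynomial multipliers that depend continuously on $h$, $c$, and $Q$. Thus $T:\mathcal C\to\mathcal C$ is continuous.

From (3.3), we obtain

$$u=\frac{\sqrt Q\,u^+-hv^+}{\sqrt D}.\tag{3.4}$$

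Since $\langle Au,w\rangle=Q-\varepsilon$, formula (3.3) gives $\langle Au^+,u\rangle=h\varepsilon/\sqrt{QD}$. By (3.4), the same number equals $(\sqrt Q\,h^+-hc^+)/\sqrt D$. Hence

$$c^+=\sqrt Q\,\big(h^+/h-a\big).\tag{3.5}$$

We say that step $k\ge1$ of the random iteration is *$\delta$-regular* if

$$\mathsf d(C_{k+1},TC_k)+\Big|\frac{e_{k+1}}{e_k}-\frac QD\Big|+\Big|\alpha_k-\frac hD\Big|+\Big|\frac{|d_k|^2}{e_k}-D\Big|+|\langle\xi_k,v_k\rangle|\le\delta,$$

where $h$, $Q$, and $D$ are evaluated at $C_k$.

**LEMMA 3.1.** *Suppose that* (A1)–(A4) *hold. For large $n$, the vectors $x_k$ and $d_k$ are almost surely nonzero, and $\mathbb E_k[\log^4(e_k/e_{k+1})]$ is bounded uniformly in $n$, $k$, and $x_0$. For each $\delta>0$, the conditional probability that step $k$ is not $\delta$-regular is at most $o(1)$.*

*Proof.* Let $z=Au_k+\xi_k$, and let $s$ be the distance in the norm $|\cdot|$ from $z$ to $\operatorname{span}\{u_k,v_k\}$, where $u_0=x_0/|x_0|$ and $v_0=0$. The ratio $e_{k+1}/e_k$ is the squared sine of the angle between $u_k$ and $d_k$. Since $-d_k/\sqrt{e_k}$ is the component of $z$ orthogonal to $v_k$,

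$$1\ge\frac{e_{k+1}}{e_k}=\frac{s^2}{|d_k|^2/e_k}\ge\frac{s^2}{|z|^2}.$$

By (A1) and (A4), $\mathbb E_k s^{-1}$ is bounded. By (A3), so is $\mathbb E_k|z|$. The first two assertions follow, since $\log^4t=O(t)$ for $t\ge1$.

Each moment of $C_{k+1}$, and each scalar in the definition of regularity, is given by a formula independent of $n$ in finitely many numbers $\langle A^jp,q\rangle$ with $p,q\in\{u_k,v_k,\xi_k\}$. By (A2), (A3), and Markov's inequality, those involving $\xi_k$ tend in conditional probability, uniformly, to the values prescribed by (3.1). At these values, the formulas reduce to those defining $T$, and their denominators are bounded away from zero by (3.2). Uniform continuity gives the last assertion. □

## 4. The equilibrium equation.

An *equilibrium* is a triple $(h,a,\omega)$, where $0<a<1$ and $\omega$ is a probability measure on $[\mu,L]$ with mean $h$, such that

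$$P\,\omega=\pi,\qquad P(\lambda)=\frac{2\lambda}h-a-\frac{a(\lambda-h)^2}{(2-a)\varepsilon}.\tag{4.1}$$

The associated *convergence factor* is

$$\rho=\Big(\frac{\varepsilon}{\varepsilon+ah^2}\Big)^{1/2}.\tag{4.2}$$

Existence will come from the dynamics in section 6.

Equation (4.1) implies that $P>0$ almost everywhere with respect to $\pi$. In particular, $P(\mu)\ge0$ and $P(L)\ge0$. By concavity, $P\ge0$ on $[\mu,L]$. Comparing total masses in (4.1), we find that the variance of $\omega$ is

$$V=(1-a)(2-a)\varepsilon/a.\tag{4.3}$$

**PROPOSITION 4.1.** *There is at most one equilibrium.*

*Proof.* Let subscripts 1 and 2 denote two equilibria, and put $I_1=\int P_1\,d\omega_2$ and $I_2=\int P_2\,d\omega_1$. Since $P_i\ge0$ and $\omega_i\ge\pi/P_i$, both numbers are positive, and the Cauchy–Schwarz inequality gives

$$I_1I_2\ge\int\frac{P_1}{P_2}\,d\pi\int\frac{P_2}{P_1}\,d\pi\ge1.$$

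Set $q=h_2/h_1$, $t=V_2/V_1$, $U_1=a_1+(1-a_1)t$, and $U_2=a_2+(1-a_2)/t$. By (4.1) and (4.3),

$$I_1=2q-U_1-(1-a_1)(h_2-h_1)^2/V_1\le q^2/U_1,$$

with strict inequality if $h_1\ne h_2$. Likewise, $I_2\le1/(q^2U_2)$. Using (4.3) once more, we have

$$U_1U_2-1=(t-1)\Big[(1-a_1)a_2-\frac{a_1(1-a_2)}t\Big]=(t-1)(a_1-a_2)\frac{(1-a_1)a_2}{2-a_2}.$$

The right side of (4.3) is strictly decreasing in $a$. Hence $U_1U_2\ge1$, with strict inequality if $a_1\ne a_2$. Since $I_1I_2\ge1$, we conclude that $h_1=h_2$ and $a_1=a_2$. The measure $\omega_1-\omega_2$ is then supported on the two zeros of $P$. Its mass and first moment vanish, so it is zero. □

The next result eliminates $\omega$ and leaves two scalar conditions.

**PROPOSITION 4.2.** *Given $h>0$ and $0<a<1$, define $\rho$ by* (4.2). *The zeros of $P$ are*

$$\lambda_-=h\,\frac{1-\rho+a\rho}{1+\rho},\qquad\lambda_+=h\,\frac{1+\rho-a\rho}{1-\rho},\tag{4.4}$$

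*and*

$$\lambda_-\lambda_+=h^2+(2-a)\varepsilon.\tag{4.5}$$

*The pair $(h,a)$ belongs to an equilibrium if and only if $\lambda_-\le\mu$, $\lambda_+\ge L$, and*

$$\int\frac{d\pi}{\lambda-\lambda_-}\le\frac{1+\rho}{\rho h},\quad\text{with equality if }\lambda_-<\mu,\tag{4.6}$$

$$\int\frac{d\pi}{\lambda_+-\lambda}\le\frac{1-\rho}{\rho h},\quad\text{with equality if }\lambda_+>L.\tag{4.7}$$

*Proof.* Let $s=a/((2-a)\varepsilon)$. By (4.2), the numbers (4.4) satisfy

$$s(\lambda_+-h)=\frac{1+\rho}{\rho h},\qquad s(h-\lambda_-)=\frac{1-\rho}{\rho h}.$$

The polynomial $s(\lambda-\lambda_-)(\lambda_+-\lambda)$ thus has value $2-a$ and derivative $2/h$ at $h$. It has the same leading coefficient as $P$, so it equals $P$. Setting $\lambda=0$ gives (4.5).

We have $P\ge0$ on $[\mu,L]$ exactly when $\lambda_-\le\mu$ and $\lambda_+\ge L$. In that case, a solution of $P\omega=\pi$ consists of $\pi/P$ together with arbitrary atoms at those zeros of $P$ that lie in $[\mu,L]$. It has mass 1 and mean $h$ if and only if

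$$\int(\lambda_+-\lambda)\,d\omega=\lambda_+-h,\qquad\int(\lambda-\lambda_-)\,d\omega=h-\lambda_-.$$

After multiplication by $s$, these become (4.6) and (4.7), with the atoms at $\lambda_-$ and $\lambda_+$ supplying the respective slacks. □

## 5. An entropy for the iteration.

By (3.1)–(3.3), we have $[u^+,u^+]\ge\gamma\pi$, where $\gamma=\mu^2\varepsilon/(L^2+\varepsilon)^2$. Hence $T$ maps $\mathcal C$ into the compact set

$$\mathcal C_1=\{C\in\mathcal C:[u,u]\ge\gamma\pi\}.$$

On $\mathcal C_1$, the variance $V$ is bounded away from zero because $\pi$ is not a point mass. For $C\in\mathcal C_1$, define

$$r=v-\frac cV(A-h)u,\qquad b=|r|^2=1-\frac{c^2}V=\frac{Q-\varepsilon}V.\tag{5.1}$$

Let $\{p,q\}$ be the density, with respect to $\pi$, of the absolutely continuous part of $[p,q]$. Put

$$X=\{u,u\}\ge\gamma,\qquad K=\{v,v\}-\frac{\{u,v\}^2}X=\{r,r\}-\frac{\{u,r\}^2}X.$$

Then $K\ge0$ and $\int K\,d\pi\le b\le1$. The product $XK$ is the Gram determinant of the densities of $u$ and $v$. The *entropy* and the *defect* of $C$ are

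$$H(C)=\int\log\big(X(c^2K+\varepsilon)\big)\,d\pi-2\log h-a,\qquad\Delta(C)=\int|K-b|\,d\pi.$$

The lower bound on $X$ and Jensen's inequality show that

$$\log(\gamma\varepsilon/L^2)-1\le H(C)\le\log\big((L^2+\varepsilon)/\mu^2\big).\tag{5.2}$$

**LEMMA 5.1.** *There is $\sigma>0$, depending only on $\mu$, $L$, and $\varepsilon$, such that for every $C\in\mathcal C_1$,*

$$H(TC)-H(C)\ge\sigma\big(\Delta(TC)^2+(a^+-a)^2+(h^+-h)^2\big).$$

*Proof.* By (3.1),

$$\{u,u\}\{w,w\}-\{u,w\}^2=X(c^2K+\varepsilon).$$

The pair $(u^+,v^+)$ is an orthogonal transformation of $(u,w/\sqrt Q)$. Therefore

$$X^+K^+=X(c^2K+\varepsilon)/Q.\tag{5.3}$$

In particular, $K^+>0$ almost everywhere, so $b^+>0$ and $a^+<1$. With $q=h^+/h$, identity (5.3) yields

$$H(TC)-H(C)=\int\log\frac{(c^+)^2+\varepsilon/K^+}{Qq^2}\,d\pi+a-a^+.$$

By (5.1), the relation $V^+=Q^+-\varepsilon+(c^+)^2$, and (3.5),

$$(c^+)^2+\frac\varepsilon{b^+}=\varepsilon+\frac{(c^+)^2}{1-a^+}=Q\Big(a+\frac{(q-a)^2}{1-a^+}\Big).$$

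Expanding both sides verifies that

$$(1+a-a^+)\Big(a+\frac{(q-a)^2}{1-a^+}\Big)=q^2+\frac{a\,(q-1-a+a^+)^2}{1-a^+}.$$

It follows that $H(TC)-H(C)=\Gamma_1+\Gamma_2+\Gamma_3$, where

$$\begin{aligned}
\Gamma_1&=\int\log\frac{(c^+)^2+\varepsilon/K^+}{(c^+)^2+\varepsilon/b^+}\,d\pi,\\
\Gamma_2&=\log\Big(1+\frac{a\,(q-1-a+a^+)^2}{(1-a^+)q^2}\Big),\\
\Gamma_3&=a-a^+-\log(1+a-a^+).
\end{aligned}$$

We have $\Gamma_3\ge(a-a^+)^2/4$. Since $a\ge\varepsilon/(L^2+\varepsilon)$ and $1/\kappa\le q\le\kappa$, the term $\Gamma_2$ is at least a positive constant times $(q-1-a+a^+)^2$. Together, these two terms control $(a^+-a)^2+(h^+-h)^2$.

For $\Gamma_1$, put $t=K^+/b^+$ and $\tau=\varepsilon/((c^+)^2b^++\varepsilon)$. Then $\int t\,d\pi\le1$ and $\varepsilon/(L^2+\varepsilon)\le\tau\le1$. By the concavity of the logarithm, the integrand satisfies

$$\log(1-\tau+\tau/t)\ge-\tau\log t\ge2\tau(1-\sqrt t)=\tau\big((1-\sqrt t)^2+1-t\big).$$

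Since $\int(1+\sqrt t)^2d\pi\le4$ and $b^+\le1$, the Cauchy–Schwarz inequality gives

$$\Gamma_1\ge\tau\int(1-\sqrt t)^2d\pi\ge\frac\tau4\Big(\int|1-t|\,d\pi\Big)^2\ge\frac\tau4\,\Delta(TC)^2.\qquad\square$$

The entropy need not be weakly continuous, so we identify the limit points directly.

**LEMMA 5.2.** *Suppose that $C^j\in\mathcal C_1$ and $H(T^2C^j)-H(C^j)\to0$. Then an equilibrium $(h,a,\omega)$ exists, and $TC^j$ converges to the state $C_*$ given by*

$$[u,u]=\omega,\qquad[u,v]=\phi\,\omega,\qquad[v,v]=\phi^2\omega+\frac{\pi}{2-a},\tag{5.4}$$

*where $\phi(\lambda)=\sqrt{a/\varepsilon}\,(\lambda-h)/(2-a)$. The values of $h$ and $a$ at $C_*$ are those of the equilibrium, and $c=(1-a)\sqrt Q$.*

*Proof.* We first show that every state in $\mathcal C_1$ satisfies, in total variation norm,

$$\|[r,r]-b\pi\|\le2\Delta,\qquad\|[u,r]\|\le\sqrt\Delta.\tag{5.5}$$

Consider the matrix measure

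$$\begin{pmatrix}[u,u]&[u,r]\\ [u,r]&[r,r]-K\pi\end{pmatrix}.$$

Its absolutely continuous part is positive semidefinite by the definition of $K$. Its singular part is that of a positive semidefinite measure. Its lower right entry has mass $b-\int K\,d\pi\le\Delta$. The triangle and Cauchy–Schwarz inequalities now give (5.5).

Pass to a subsequence along which $C^j\to C^-$, and put $C=TC^-$ and $C^+=T^2C^-$. The numbers $h$, $a$, and $b$, and the measures $[u,r]$ and $[r,r]$, depend weakly continuously on the state in $\mathcal C_1$. By Lemma 5.1, the three limit states have the same $h$ and $a$, and hence the same $Q$. By (5.5),

$$[u,r]=[u^+,r^+]=0,\qquad[r,r]=b\pi,\qquad[r^+,r^+]=b^+\pi.\tag{5.6}$$

Applying (3.5) to both transitions gives

$$c=c^+=(1-a)\sqrt Q,\qquad V=V^+=Q(1-a)(2-a).$$

Since $V>0$, we have $a<1$. Moreover, $b=b^+=1/(2-a)$ and $c/V=b/\sqrt Q$.

Define

$$\ell(\lambda)=\frac{Q-hb(\lambda-h)}{\sqrt{QD}}.$$

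By (5.1), $w=b(A-h)u-cr+\xi$. Thus (3.3) and (3.4) take the form

$$u^+=\ell(A)u+\frac h{\sqrt{QD}}(cr-\xi),\qquad u=\ell(A)u^+-\frac h{\sqrt D}\,r^+.$$

Let $\omega=[u,u]$. In view of (5.6), the first relation gives $[u^+,u]=\ell\omega$, and the second gives $[r^+,u]=-(hb/\sqrt D)\pi$. Using the second relation again,

$$\omega=\ell\,[u^+,u]-\frac h{\sqrt D}[r^+,u]=\ell^2\omega+\frac{h^2b}D\,\pi.$$

Finally,

$$\frac{D(1-\ell^2)}{h^2b}=\frac1b+\frac{2(\lambda-h)}h-\frac{b(\lambda-h)^2}Q=P(\lambda).$$

Hence $(h,a,\omega)$ is an equilibrium. Since $v=\phi(A)u+r$, the state $C$ is given by (5.4). By Proposition 4.1, this limit does not depend on the subsequence. □

## 6. Convergence analysis.

We first show that every orbit of $T$ reaches the same limit, with a uniform bound on the time spent away from it.

**THEOREM 6.1.** *Let $\varepsilon>0$, and let $\pi$ be a probability measure on $[\mu,L]$ whose support contains $\mu$ and $L$. Then there is exactly one equilibrium. For each $\delta>0$, there is $M$ such that, for every $C\in\mathcal C$, at most $M$ indices $k$ satisfy $\mathsf d(T^kC,C_*)\ge\delta$. In particular, $T^kC\to C_*$ and $TC_*=C_*$.*

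*Proof.* By Lemma 5.1 and (5.2), the series

$$\sum_{k\ge1}\big(H(T^{k+2}C)-H(T^kC)\big)$$

has nonnegative terms, and its sum is at most a constant $S$ independent of $C$. Its terms tend to zero, so Lemma 5.2 provides an equilibrium. It is unique by Proposition 4.1.

Lemma 5.2 also implies that there is $\delta'>0$ such that $H(T^2C')-H(C')\ge\delta'$ whenever $C'\in\mathcal C_1$ and $\mathsf d(TC',C_*)\ge\delta$. We may therefore take $M=2+S/\delta'$. The identity $TC_*=C_*$ follows from the continuity of $T$. □

The uniformity in $C$ lets us treat infinitely many iterations in a fixed, large dimension. This is our main result.

**THEOREM 6.2.** *Suppose that* (A1)–(A4) *hold. Let $(h,a)$ be the unique pair satisfying the conditions of Proposition* 4.2, *let $\rho$ be given by* (4.2), *and put*

$$\alpha=(1-\rho^2)/h,\qquad\beta=(1-a)\rho^2.$$

*For each $\delta>0$, there is $n_0$ such that, for all $n\ge n_0$ and all $x_0\neq x^*$, the iteration* (2.1)–(2.2) *almost surely satisfies*

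$$\rho-\delta\le\liminf_{k\to\infty}f(x_k)^{1/(2k)}\le\limsup_{k\to\infty}f(x_k)^{1/(2k)}\le\rho+\delta.\tag{6.1}$$

*Moreover, almost surely, for all $k$ outside a set of upper density at most $\delta$,*

$$|\alpha_k-\alpha|+|\beta_k-\beta|+\Big|\frac{e_{k+1}}{e_k}-\rho^2\Big|+\Big|\frac{\|g_k\|^2}{e_k}-h\Big|\le\delta.\tag{6.2}$$

*Proof.* We use the following form of the strong law [6, Thm. 2.18]: the averages of martingale differences with uniformly bounded second moments tend to zero almost surely.

At $C_*$, we have $Q/D=\rho^2$, $h/D=\alpha$, and $c\sqrt Q/D=\beta$. In the random iteration, $\|g_k\|^2/e_k=h(C_k)$ and

$$\beta_k=\Big(\frac{e_{k+1}/e_k}{|d_k|^2/e_k}\Big)^{1/2}\big(c(C_{k+1})+\langle\xi_{k+1},v_{k+1}\rangle\big).$$

Consequently, there is $\delta_1>0$ such that (6.2) holds whenever $\mathsf d(C_k,C_*)\le\delta_1$ and steps $k$ and $k+1$ are $\delta_1$-regular.

Let $M$ be the constant of Theorem 6.1 for $\delta_1/2$, and choose an integer $J\ge2M/\delta$. By the uniform continuity of $T$, there is $\delta_2\in(0,\delta_1]$ such that $J$ consecutive $\delta_2$-regular steps, beginning at index $k$, give

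$$\mathsf d(C_{k+i},T^iC_k)\le\delta_1/2,\qquad0\le i<J.$$

By Lemma 3.1 and the strong law, the steps that are not $\delta_2$-regular almost surely have upper density at most $p_n$, where $p_n\to0$. Divide the indices into blocks of length $J$. A block with no irregular step contains at most $M$ indices with $\mathsf d(C_k,C_*)>\delta_1$. Hence (6.2) fails on a set of upper density at most $M/J+(J+2)p_n$. This is at most $\delta$ for large $n$.

To prove (6.1), let $t_k=\log(e_k/e_{k+1})$. By Lemma 3.1 and the strong law, $\limsup_k k^{-1}\sum_{j<k}t_j^2\le B$ almost surely, where $B$ is independent of $n$. Apply (6.2) with a small $\delta'$ in place of $\delta$. By the Cauchy–Schwarz inequality, the exceptional indices contribute at most $\sqrt{B\delta'}$ to the limiting averages of $t_k$. At the other indices, $t_k=-2\log\rho+O(\delta')$. Thus all limit points of $k^{-1}\log(e_k/e_0)$ lie within $O(\sqrt{\delta'})$ of $2\log\rho$. Taking $\delta'$ sufficiently small completes the proof. □

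In the sense of (6.2), the conjugate gradient method has become the heavy ball method

$$x_{k+1}=x_k-\alpha z_k+\beta(x_k-x_{k-1}).$$

The next corollary shows that the classical upper bound on its convergence factor has become a lower bound.

**COROLLARY 6.3.** *For every $\varepsilon$ and $\pi$ as in Theorem* 6.1,

$$\rho>\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*Proof.* By Proposition 4.2,

$$\kappa\le\frac{\lambda_+}{\lambda_-}=\frac{1+\rho}{1-\rho}\cdot\frac{1+(1-a)\rho}{1-(1-a)\rho}<\Big(\frac{1+\rho}{1-\rho}\Big)^2.\qquad\square$$

## 7. The critical error level.

When $\rho$ is near 1, the number of iterations per digit is proportional to $N=1/(1-\rho)$. To describe the dependence of $N$ on the data, define

$$\Psi(t)=\int\frac{\lambda}{t-\lambda}\,d\pi,\qquad\lambda_*=\min\{t\ge L:\Psi(t)\le1\}.$$

Since $\Psi(2L)\le1$, we have $L\le\lambda_*\le2L$. The *critical error level* is

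$$\varepsilon_*=\mu\lambda_*/2.$$

Let $\theta=\varepsilon/\varepsilon_*$ and $\Lambda=L/\bar\lambda\in[1,\kappa]$, and put

$$\Phi=\begin{cases}\sqrt{\kappa/(1-\theta)}&\text{if }\theta\le1-\kappa^{-1/3},\\ \kappa^{2/3}&\text{if }|\theta-1|\le\kappa^{-1/3},\\ (\theta-1)\kappa&\text{if }\theta\ge1+\kappa^{-1/3}.\end{cases}$$

**THEOREM 7.1.** *For every $\varepsilon$ and $\pi$ as in Theorem* 6.1, *the following hold:*

(a) $N\ge\max\{\Phi/32,\ \Lambda/9\}$.

(b) *If $\theta<1$, then* $N\le13\max\{\sqrt{\kappa/(1-\theta)},\ \Lambda/(1-\theta)\}$.

(c) *If $\Lambda\le\kappa^{1/3}$ or $\theta\ge2$, then* $N\le24\,\Phi$.

*Proof.* Let $Y=h/\mu\ge1$. We begin with four estimates.

By (4.4), $L\le\lambda_+\le2hN$. By (4.2), $N\le2/(1-\rho^2)=2(h^2+\varepsilon/a)/h^2$. Here $\varepsilon/a\le V+\varepsilon$ by (4.3), while $h^2+V\le Lh$ and $\varepsilon\le\theta Lh$. Therefore

$$\frac\kappa{2Y}\le N\le\frac{2(1+\theta)\kappa}Y.\tag{7.1}$$

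Multiplying (4.7) by $\lambda_+$ gives $\Psi(\lambda_+)\le1/\rho-a$, with equality if $\lambda_+>L$. The function $t\Psi(t)$ is nonincreasing, so $\Psi(\lambda_+/\rho)\le1$. For the same reason, $\lambda_+>\lambda_*/(1-a)$ would imply $\Psi(\lambda_+)<1-a$, contradicting the equality. Hence

$$\rho\le\frac{\lambda_+}{\lambda_*}\le\frac1{1-a}.\tag{7.2}$$

If $\lambda_-<\mu$, then (4.6) and $\lambda-\lambda_-\ge\lambda(1-\lambda_-/\mu)$ give $2/h\le1/(\bar\lambda(1-\lambda_-/\mu))$. In all cases, then,

$$1-\frac{\Lambda Y}{2\kappa}\le\frac{\lambda_-}\mu\le1.\tag{7.3}$$

The number $(1+\rho)\lambda_-/h=1-\rho+a\rho$ lies between $a$ and $a+1/N$. With (7.1) and (7.3), this yields

$$\frac1Y-\frac\Lambda{2\kappa}-\frac{2Y}\kappa\le a\le\frac2Y.\tag{7.4}$$

Now divide (4.5) by $\mu\lambda_*$ to obtain

$$\frac{\lambda_-}\mu\cdot\frac{\lambda_+}{\lambda_*}=\frac{h^2}{\mu\lambda_*}+\Big(1-\frac a2\Big)\theta.\tag{7.5}$$

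The first term on the right lies between $Y^2/(2\kappa)$ and $Y^2/\kappa$. The left side is at most $1/(1-a)$. If $Y\ge4$, then $a\le1/2$ and $1/((1-a)(1-a/2))\le1+4a$. Thus

$$\frac{Y^2}{2\kappa}+\theta-1\le\frac8Y\qquad\text{if }Y\ge4.\tag{7.6}$$

The left side of (7.5) is also at least $\lambda_-/\mu-1/N\ge1-\Lambda Y/(2\kappa)-2Y/\kappa$. Using the lower bound in (7.4) and $Y\ge1$, we get

$$1-\theta+\frac\theta{2Y}\le\frac{5Y^2+\Lambda Y}\kappa\qquad\text{if }\theta\le2.\tag{7.7}$$

*Part* (a). If $\theta\le1$, then (7.6) gives $Y\le4\max\{\sqrt{\kappa(1-\theta)},\kappa^{1/3}\}=4\kappa/\Phi$. If $1<\theta\le3$, it gives $Y\le\min\{4\kappa^{1/3},8/(\theta-1)\}\le8\kappa/\Phi$. In both cases, $N\ge\Phi/16$ by (7.1). If $\theta>3$, then (7.6) forces $Y<4$, and (4.2) gives $N\ge\varepsilon/h^2\ge\theta\kappa/32\ge\Phi/32$.

Since $\lambda_->0$, inequality (4.6) implies $h\le\bar\lambda(1+\rho)/\rho$. If $\rho\ge1/2$, then $N\ge L/(2h)\ge\Lambda/6$. If $\rho<1/2$, then $\Lambda\le\kappa<9$ by Corollary 6.3, and $N\ge1>\Lambda/9$.

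*Part* (b). By (7.7), one of $5Y^2/\kappa$ and $\Lambda Y/\kappa$ is at least $(1-\theta)/2$. Since $N\le4\kappa/Y$ and $4\sqrt{10}<13$, the bound follows.

*Part* (c). If $\theta\ge2$, then $N\le2(1+\theta)\kappa\le6\Phi$. Suppose now that $\Lambda\le\kappa^{1/3}$. If $\theta\le1-\kappa^{-1/3}$, then $\Lambda/(1-\theta)\le\Phi$, and (b) applies.

In the remaining range $1-\kappa^{-1/3}<\theta<2$, put $s=\Phi/\kappa=\max\{\theta-1,\kappa^{-1/3}\}$. The left side of (7.7) is at least $1/(2Y)-s$, and the right side is at most $5s^3Y^2+s^2Y$. Hence

$$\tfrac12\le sY+(sY)^2+5(sY)^3,$$

which implies $sY\ge1/4$. By (7.1), $N\le6\kappa/Y\le24\Phi$. □

For $0<\theta\le1/2$, the theorem shows that $N$ is within absolute constant factors of $\sqrt\kappa+\Lambda$. For the isotropic errors of (2.3), $\Lambda$ is the limit of $n\|A\|/\operatorname{tr}A$. If, for instance, a fraction $1/\kappa$ of the eigenvalues equal $\kappa$ and the rest equal 1, then $\Lambda\ge\kappa/2$. Arbitrarily small errors then lead to order $\kappa$ iterations per digit.

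In the example of section 1, we have $\bar\lambda=(\kappa+1)/2$, $\Lambda<2$, and

$$\Psi(t)=\frac1{\kappa+1}\Big(\frac1{t-1}+\frac{\kappa^2}{t-\kappa}\Big).$$

It follows that $\lambda_*=2\kappa+O(1)$ and $\theta=(\eta^2/2)(1+O(1/\kappa))$. Parts (a) and (c) give Table 1.1.

*Remark.* The method of [7] intervenes when the computed gradient lies close to the span $\mathcal S_k$ of the last $m$ directions. Fix $m$ and consider the iteration (2.1)–(2.2). By (A2), $\xi_k$ is asymptotically orthogonal to both $g_k$ and $\mathcal S_k$. Hence, for each $\delta>0$ and large $n$, (6.2) and the strong law give

$$\frac{\operatorname{dist}(z_k,\mathcal S_k)^2}{\|z_k\|^2}\ge\frac{\varepsilon/\bar\lambda}{h+\varepsilon/\bar\lambda}-\delta$$

almost surely, outside a set of upper density at most $\delta$. When $\theta>3$, we have $h<4\mu$ and $\varepsilon/\bar\lambda>3\mu/2$, so the fraction on the right exceeds $3/11$. A test with relative tolerance at most $1/2$ would therefore flag a vanishing proportion of these iterations, although $N\ge\kappa/16$.

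## 8. Conclusions.

Under (A1)–(A4), the unrestarted conjugate gradient method with exact line search and exact conjugation has, in the limit of large dimension, a long-run convergence factor that is independent of the starting point. The factor is determined by (4.6)–(4.7), and it always exceeds the Chebyshev factor of $[\mu,L]$. For error levels up to $\varepsilon_*/2$, the cost per digit has order $\sqrt\kappa+L/\bar\lambda$. When $L/\bar\lambda\le\kappa^{1/3}$, it is known up to absolute constants at every error level, including the transition at $\varepsilon_*$.

The analysis has limits. The compactness argument gives no explicit value for $n_0$ or for the length of the transient, which may be very long when $\varepsilon$ is small. Lemma 5.1 uses the proportionality between the error variance and $f(x_k)$, and we have not proved an analogue for variance proportional to $\|g_k\|^2$. Finally, the entropy inequality applies to one stored direction. How the critical level changes when each direction is made conjugate to $m\ge2$ predecessors remains open.
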